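# Identifiability of the free energy in mean-field equations from a single solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field equation of interacting particles is specified by a diffusion law, an external potential and an interaction potential. We show that one solution, observed for an arbitrarily short time, determines all three. First, for nondegenerate nonlinear diffusion and a compactly supported initial density, we describe all models that produce the same solution. No change of the potentials can compensate for a change of the diffusion law at the densities explored by the data, and uniqueness follows in large nonparametric classes. Second, for linear diffusion and general initial densities, we show that the diffusivity and the potentials are identifiable if and only if the solution is not stationary. This holds for data with exponential tails and even interaction potentials that are bounded or, without an external potential, of power type. Neither result assumes smallness, convexity, genericity or a lower bound on the Fourier transform of the data.

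**Keywords:** mean-field equations, identifiability, nonlinear diffusion, gradient flow, inverse problem.

## 1 Introduction

Mean-field equations describe large systems of particles, cells or agents that diffuse, respond to an external field and interact in pairs. In applications these mechanisms are seldom known, and often the only data are the densities recorded in one experiment. Several methods learn the equation from such data. Some estimate the interaction kernel with the other terms given [3, 8], while others estimate the diffusion and the forces together [10, 13].

The closest identifiability results fall into two groups.

(i) *The diffusion is known or plays no role.* Lang and Lu [9] showed that the function space of identifiability of the kernel is the closure of a data-dependent reproducing kernel Hilbert space. Nickl, Pavliotis and Ray [11] proved uniqueness and stability on the torus when the Fourier coefficients of the initial density are bounded below; see also [4]. Della Maestra and Hoffmann [5] observe particle paths and separate the kernel from an external force under a nonvanishing Fourier condition.

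(ii) *There is no interaction.* Guan et al. [6] proved that the potential and the constant diffusivity of a linear Fokker–Planck equation are identifiable exactly when the solution is not stationary.

There are also uniqueness results that use the response to many initial densities [7]. To our knowledge, it has remained open whether one solution determines the diffusion together with a nonparametric interaction. The difficulty is that the terms imitate one another. At a fixed time, the external potential can absorb any change of the other two terms. Moreover, the nonlinear diffusion $\Delta u^2$ is formally a limit of short-range interactions.

We answer this question in two settings. Theorem 2.5 treats a nonparametric diffusion law and a compactly supported initial density. It finds the exact null space of the joint inverse problem, allowing singular kernels and kernels of polynomial growth. Theorem 2.6 and Corollary 2.7 treat linear diffusion and general initial densities, and show that equilibrium is the only obstruction.

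Both proofs begin by subtracting two equations with a common solution, as in [6]. Every observed density is then a steady state of the difference equation. Without interaction and with linear diffusion, this steady state is unique and the proof ends there. With interaction, the steady states can form a continuum. We exclude motion along such a continuum by two arguments.

- For nonlinear diffusion, we remove the external potential by differencing in time, as in [5]. We remove the kernel by the cross relation of multichannel blind deconvolution [14]. We then show that this relation is incompatible with the tails created by diffusion, unless the two diffusion laws agree.
- For linear diffusion, we continue the solution to all times, positive and negative, inside the set of steady states. This uses the finite-dimensional reduction of analytic bifurcation theory [2]. The continued solution is a gradient flow of a *quadratic* energy and joins two of its critical points, so it cannot dissipate any energy.

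Section 2 defines identifiability and states the results. Sections 3 and 4 treat nonlinear and linear diffusion, respectively. Section 5 discusses the consequences for regression, and Appendix A contains the parabolic estimates. Table 1 lists the notation.

**Table 1.** Notation.

| | True model | Alternative | Difference |
|---|---|---|---|
| Diffusion law | $P$ | $\tilde P$ | $Q=P-\tilde P$ |
| External potential | $V$ | $\tilde V$ | $v=V-\tilde V$ |
| Interaction potential | $\Phi$ | $\tilde\Phi$ | $w=\Phi-\tilde\Phi$ |

We write $u_t=u(\cdot,t)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may change from line to line.

## 2 Main results

Consider the mean-field equation

$$
\partial_tu=\Delta P(u)+\operatorname{div}[u\nabla(V+\Phi*u)],\qquad x\in\mathbb R^d,\ t\in[0,T], \tag{2.1}
$$

where $d\ge1$ and $T>0$ are arbitrary. It is the Wasserstein gradient flow of the free energy

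$$
\int H(u)+\int Vu+\frac12\int(\Phi*u)u,\qquad H''(r)=P'(r)/r,
$$

when $\Phi$ is even. The equation of [9] is the case $P(r)=\nu r$ and $V=0$. Potentials that differ by a constant are identified.

**Definition 2.1 (Admissible models).** A model $\theta=(P,V,\Phi)$ is *admissible* if:

1. $P\in C^1([0,\infty))$, $P(0)=0$, and $P'(r)=\sum_jc_jr^{\sigma_j}+O(r^{1+\varepsilon})$ as $r\to0$, for finitely many $\sigma_j\in[0,1]$ and some $\varepsilon>0$;
2. $V$ is locally Lipschitz and $\Phi\in W^{1,1}_{\rm loc}$;
3. $|V|+|\nabla V|+|\Phi|+|\nabla\Phi|\le C\langle x\rangle^m$ outside a ball, for some $m\ge1$.

Admissible models form a linear space. They allow every $C^3$ diffusion law with $P(0)=0$, every power $r^k$ with $k\ge1$, and Coulomb singularities. We use one exponent $m$ for all models under consideration.

**Assumption 2.2 (Data).** The true model $\theta$ is admissible and $P'>0$ on $[0,\infty)$. The data $u$ is a bounded weak solution of (2.1) in $C([0,T];L^1)\cap L^2(0,T;H^1_{\rm loc})$. Each $u_t$ is a probability density, and $\sup_t\int\langle x\rangle^ku_t<\infty$ for every $k$.

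This assumption is in force throughout. It implies that $\Phi*u$ and $\nabla\Phi*u$ are continuous and $O(\langle x\rangle^m)$ for every admissible $\Phi$. Also, $u$ is continuous and positive for $t>0$ (Lemma A.1). We impose no sign condition on the alternative law $\tilde P$.

### 2.1 A loss functional for the joint problem

For an admissible model, set

$$
g_P(r)=\int_1^r\frac{P'(s)}s\,ds,\qquad \xi_\theta=g_P(u)+V+\Phi*u .
$$

Then (2.1) reads $\partial_tu=\operatorname{div}(u\nabla\xi_\theta)$, and $\xi_\theta$ is linear in $\theta$. Up to an additive constant, the oracle loss functional of [9] extends to

$$
\mathcal E(\tilde\theta)=\frac1T\int_0^T\!\!\int_{\mathbb R^d}|\nabla\xi_{\tilde\theta}-\nabla\xi_\theta|^2u\,dx\,dt\in[0,\infty].
$$

### 2.2 The explored densities and the spaces of kernels

A value of the density is informative about $P$ when the solution passes through it. Let $\mathcal M$ be the set of points $x$ at which $u(x,\cdot)$ is not constant on $(0,T]$. The set of *explored densities* is

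$$
\mathcal R=\overline{\{u(x,t):x\in\mathcal M,\ 0<t\le T\}} .
$$

We call $u$ *nowhere stationary* if $\mathcal M$ is dense. In that case $\mathcal R=[0,\|u\|_\infty]$ by continuity.

A linear space $\mathcal K$ of admissible interaction potentials is *regular* if it contains no nonconstant polynomial and the Fourier transform of each element is locally integrable on $\mathbb R^d\setminus\{0\}$. An example is the space of admissible potentials of the form

$$
\Phi_0+c_0\log|x|+\sum_{j=1}^Jc_j|x|^{p_j},\qquad \nabla\Phi_0\in L^1+L^2,\quad p_j\in(0,\infty)\setminus2\mathbb N .
$$

It contains the cubic, Coulomb and Morse potentials and the finite-range potentials of opinion dynamics. Polynomials are excluded because $|x|^2*u$ acts as an external potential whenever the centre of mass is at rest.

### 2.3 Definition of identifiability

**Definition 2.3.** The model is *identifiable* in a linear space $\mathcal H\ni\theta$ of admissible models if $\theta$ is the only minimizer of $\mathcal E$ in $\mathcal H$. Diffusion laws that agree on $[0,\|u\|_\infty]$ are identified.

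This follows [9, Definition 2.4]. The next lemma shows that it is the same as uniqueness for the inverse problem. From now on $g=g_Q$.

**Lemma 2.4.** For an admissible $\tilde\theta$, the following are equivalent: $u$ solves (2.1) with $\tilde\theta$; $\mathcal E(\tilde\theta)=0$; there are constants $c(t)$ such that

$$
g(u_t)+v+w*u_t=c(t)\quad\text{on }\mathbb R^d,\qquad 0<t\le T. \tag{2.2}
$$

*Proof.* The function $\psi=g(u)+v+w*u$ is continuous for $t>0$, and $u>0$ there. Hence the last two statements are equivalent, and they imply the first.

Suppose that the first holds. Subtracting the two equations gives $\operatorname{div}(u_t\nabla\psi_t)=0$ for a.e. $t$. For a.e. $t$ we also have $\psi_t\in H^1_{\rm loc}$ and, by Lemma A.1(a), $u_t\nabla\psi_t\in L^1$. Test with $\chi_R\arctan\psi_t$, where $\chi_R$ is a standard cutoff at scale $R$:

$$
\int\chi_R\frac{|\nabla\psi_t|^2}{1+\psi_t^2}u_t\le\frac CR\|u_t\nabla\psi_t\|_{L^1}.
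$$

Letting $R\to\infty$ gives $\nabla\psi_t=0$. ∎

### 2.4 Identifiability theorems

Let $b=\nabla(V+\Phi*u)$. The first theorem uses the non-explosion condition

$$
x\cdot b(x,t)\ge-C\langle x\rangle^2. \tag{2.3}
$$

It holds if each of $V$ and $\Phi$ is the sum of a convex potential and a potential whose gradient grows at most linearly at infinity.

**Theorem 2.5 (Nonlinear diffusion).** Suppose that $u_0$ has compact support and that (2.3) holds. Let $\tilde\theta$ be any admissible model.

(a) The data $u$ solves (2.1) with $\tilde\theta$ if and only if

- $\tilde P'=P'$ on $\mathcal R$,
- $w*(u_t-u_0)$ is constant in $x$ for each $t$, and
- $g(u_T)+v+w*u_T$ is constant.

(b) Suppose that $u$ solves (2.1) with $\tilde\theta$ and that $w$ lies in a regular space. Then $\tilde\Phi=\Phi$. Moreover,

$$
\tilde P=P\ \text{ on }[0,\|u\|_\infty]\qquad\text{and}\qquad\tilde V=V
$$

under any one of the following conditions: $u$ is nowhere stationary; $Q$ is real-analytic on $(0,\infty)$; $v$ is real-analytic.

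Thus every such solution identifies an analytic diffusion law, an arbitrary external potential and a kernel in a regular space. If $V$ is known, it identifies an arbitrary admissible diffusion law together with the kernel. The kernels need not be even.

The second theorem needs no condition on the support. We say that $\Phi$ is of *power type* if $\Phi=\Phi_0+\sum_{j=1}^Jc_j|x|^{p_j}$, where $p_j>0$ and both $\Phi_0$ and $x\cdot\nabla\Phi_0$ are bounded.

**Theorem 2.6 (Linear diffusion).** Let $u$ solve (2.1) with both $(\nu r,V,\Phi)$ and $(\tilde\nu r,\tilde V,\tilde\Phi)$, where these models are admissible, $\tilde\nu\in\mathbb R$, and $\Phi,\tilde\Phi$ are even. Suppose that

1. $\Phi-\tilde\Phi$ is bounded, or
2. $V=\tilde V=0$ and $\Phi-\tilde\Phi$ is of power type.

Then either $\tilde\nu=\nu$ or $u$ is stationary.

Define two spaces of admissible models with linear diffusion and even $\Phi$:

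$$
\begin{aligned}
\mathcal H_1&=\{V\text{ arbitrary},\ \Phi\text{ bounded},\ \nabla\Phi\in L^1+L^2\},\\
\mathcal H_2&=\{V=0,\ \Phi\text{ of power type with }\nabla\Phi_0\in L^1+L^2\}.
\end{aligned}
$$

**Corollary 2.7.** Let $\theta\in\mathcal H_i$, where $i=1$ or $2$. Suppose that $\int e^{\delta|x|}u_t<\infty$ for some $\delta>0$ and all $t$. Then the model is identifiable in $\mathcal H_i$ if and only if $u$ is not stationary.

Examples 4.4 and 4.5 show the limits of these statements. In particular, compact support in Theorem 2.5 cannot be weakened to Gaussian decay, even for nowhere stationary solutions.

## 3 Nonlinear diffusion

### 3.1 Two lemmas

The first lemma is a standard deconvolution argument.

**Lemma 3.1.** Let $w$ be an admissible interaction potential with $\widehat w\in L^1_{\rm loc}(\mathbb R^d\setminus\{0\})$. Let $\beta\ne0$ be bounded, with $\int e^{\delta|x|}|\beta|<\infty$ for some $\delta>0$. If $w*\beta$ is constant, then $w$ is a polynomial.

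*Proof.* After convolution with a Gaussian, we may assume that $\beta$ is a Schwartz function. Then $\widehat w\,\widehat\beta=0$ away from the origin. The real-analytic function $\widehat\beta$ is nonzero a.e., so $\widehat w$ is supported at the origin. ∎

The second lemma says that the Laplace transforms of two different powers of a density differ by more than any exponential factor, along a sequence of intervals.

**Lemma 3.2.** Let $U\ge0$ be bounded, with all exponential moments finite. Suppose that, for some $\gamma\in(0,1]$ and all $x$,

$$
U(x)\le C\Big(\int_{B(x,1)}U\Big)^\gamma,\qquad \int_{B(x,1)}U\ge e^{-C\langle x\rangle^{2m}}. \tag{3.1}
$$

Fix $\varepsilon,R>0$ and a unit vector $\omega$, and let $M(\tau)=\int e^{\tau\omega\cdot x}U$. Then there are $\varrho\in(1,2)$ and sequences $r_n,L_n\to\infty$ such that

$$
e^{R\tau}+\int e^{\tau\omega\cdot x}U^{1+\varepsilon}\le e^{-L_nr_n}M(\tau)\qquad\text{for }\tau\in J_n:=[r_n,\varrho r_n]. \tag{3.2}
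$$

*Proof.* Constant factors can be absorbed into $L_n$, so we may assume $\int U=1$ and $\varepsilon\le1$. By Jensen's inequality, $\lambda(\tau)=\tau^{-1}\log M(\tau)$ is nondecreasing for $\tau>0$. The second bound in (3.1), taken at $x=\tau^{1/(2m)}\omega$, gives

$$
\lambda(\tau)\ge\tau^{1/(2m)}-C,\qquad\tau\ge1. \tag{3.3}
$$

Put $q=1+\varepsilon\gamma$ and $s=\tau/q$. Since $\int_{B(x,1)}U\le e^{s-s\omega\cdot x}M(s)$, the first bound in (3.1) gives

$$
\int e^{\tau\omega\cdot x}U^{1+\varepsilon}\le C\big(e^sM(s)\big)^{q-1}\int e^{(\tau-(q-1)s)\omega\cdot x}U\le Ce^\tau M(s)^q=Ce^{\tau+\tau\lambda(\tau/q)} .
$$

For large $\tau$, the last expression also bounds $e^{R\tau}$. Hence the left side of (3.2) is at most

$$
C\exp\big(-\tau[\lambda(\tau)-\lambda(\tau/q)-1]\big)M(\tau).
$$

Take $\varrho=\sqrt q$. For $\tau\in[\varrho^j,\varrho^{j+1}]$, monotonicity gives

$$
\lambda(\tau)-\lambda(\tau/q)\ge\lambda(\varrho^j)-\lambda(\varrho^{j-1}).
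$$

These increments are unbounded in $j$, since otherwise $\lambda(\tau)=O(\log\tau)$, contrary to (3.3). Choose $r_n=\varrho^{j_n}$ along a subsequence on which they tend to infinity. ∎

### 3.2 Separation of the local and nonlocal terms

The key step is that the local and nonlocal terms in (2.2) cannot cancel each other's time dependence.

**Proposition 3.3.** Under the hypotheses of Theorem 2.5, suppose that (2.2) holds. Then $g$ has a finite limit at $0$. For every $t$, we have $g(u_t)=g(u_0)$ a.e., and $w*(u_t-u_0)$ is constant.

*Proof.* **Step 1: the logarithmic term vanishes.** By Definition 2.1, $g(r)-Q'(0)\log r$ extends continuously to $[0,\infty)$. Suppose that $Q'(0)\ne0$, and let $B$ be a ball containing $\operatorname{supp}u_0$ in its interior. By (2.2), the oscillation of $\log u_t$ on $B$ is bounded uniformly in $t$. Hence $\inf_Bu_t\ge c\int_Bu_t$. Letting $t\to0$ gives $u_0\ge c$ a.e. on $B$, a contradiction.

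Thus $Q'(0)=0$. After adding a constant to $g$, we may write $g(r)=\kappa r+h(r)$, where as $r\to0$ either

$$
\text{(I)}\quad h(r)\sim c_*r^\sigma\ \text{ with }c_*\ne0,\ 0<\sigma<1,\qquad\text{or}\qquad\text{(II)}\quad h(r)=O(r^{1+\varepsilon}).
$$

In case (II), put $\sigma=1/2$. In both cases, $|h(r)|\le Cr^\sigma$ on $[0,\|u\|_\infty]$.

**Step 2: elimination of both potentials.** Since $g$ is continuous on $[0,\infty)$, identity (2.2) extends to $t=0$ for a.e. $x$. Set

$$
\alpha_t=h(u_t)-h(u_0),\qquad\beta_t=u_t-u_0.
$$

Then

$$
\alpha_t+\kappa\beta_t+w*\beta_t=c(t)-c(0). \tag{3.4}
$$

Convolve with $\beta_s$, which has integral zero and finite moments of all orders. This gives

$$
\alpha_t*\beta_s=-\kappa\,\beta_t*\beta_s-w*(\beta_t*\beta_s).
$$

The right side is symmetric in $s$ and $t$, so $\alpha_t*\beta_s=\alpha_s*\beta_t$.

Fix a unit vector $\omega$ and define

$$
A_t(z)=\int e^{z\omega\cdot x}\alpha_t,\qquad B_t(z)=\int e^{z\omega\cdot x}\beta_t,\qquad z\in\mathbb C .
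$$

Hölder's inequality gives $\int e^{\tau|x|}u_t^\sigma\le C(\int e^{(\tau+1)|x|/\sigma}u_t)^\sigma$. By Lemma A.1(c), the functions $A_t$ and $B_t$ are therefore entire, and

$$
|A_t(z)|+|B_t(z)|\le Ce^{C|z|+Ct|z|^2},\qquad A_tB_s=A_sB_t. \tag{3.5}
$$

The weak form (A.1) of the equation gives, for all sufficiently large real $\tau$,

$$
\dot B(\tau):=\lim_{t\to0}\frac{B_t(\tau)}t=\int\big(\tau^2P(u_0)-\tau\,\omega\cdot b(x,0)\,u_0\big)e^{\tau\omega\cdot x}>0. \tag{3.6}
$$

Indeed, $P(u_0)\ge cu_0$, and $b$ is bounded on $\operatorname{supp}u_0$.

**Step 3: comparison at time $T$.** By Lemma A.1(b), $u_T$ satisfies (3.1) and tends to zero at infinity. Since $u_T^\sigma\ge cu_T$, the function $u_T^\sigma$ also satisfies (3.1), with exponent $\gamma\sigma$. Let $R$ be large.

In case (I), take $U=u_T^\sigma$. For $|x|>R$ we have $\alpha_T/c_*\ge U/2$. Thus, for $\tau>0$,

$$
|A_T(\tau)|\ge cM(\tau)-Ce^{R\tau},\qquad |B_T(\tau)|\le e^{R\tau}+\int e^{\tau\omega\cdot x}U^{1/\sigma}.
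$$

In case (II), take $U=u_T$. Then

$$
B_T(\tau)\ge M(\tau)-e^{R\tau},\qquad |A_T(\tau)|\le Ce^{R\tau}+C\int e^{\tau\omega\cdot x}U^{1+\varepsilon}.
$$

Put $(X,Y)=(B,A)$ in case (I), and $(X,Y)=(A,B)$ in case (II). In both cases Lemma 3.2 gives, for large $n$,

$$
Y_T\ne0\quad\text{and}\quad|X_T|\le Ce^{-L_nr_n}|Y_T|\qquad\text{on }J_n. \tag{3.7}
$$

**Step 4: transfer to short times.** Let $s_n=1/r_n$ and $F_n(z)=X_{s_n}(r_nz)$. By (3.5), $|F_n|\le Ce^{Cr_n}$ on the disc $|z|\le3$. The relation $X_{s_n}Y_T=X_TY_{s_n}$, with (3.5) and (3.7), gives $|F_n|\le Ce^{(C-L_n)r_n}$ on $[1,\varrho]$.

We apply the two-constants theorem [12, §4.3] to the disc slit along $[1,\varrho]$. It states that an entire function bounded by $M_1$ on the disc and by $M_2\le M_1$ on the slit is bounded by $M_1^{1-\delta}M_2^\delta$ on $|z|\le1/2$. Here $\delta>0$ depends only on $\varrho$. Hence

$$
|X_{s_n}(z)|\le Ce^{(C-\delta L_n)r_n}\qquad\text{for }|z|\le r_n/2 .
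$$

In particular, $X_{s_n}(\tau)/s_n\to0$ for every fixed $\tau$.

In case (I) this contradicts (3.6). So case (II) holds, and

$$
A_T(\tau)\dot B(\tau)=\lim_n\frac{A_T(\tau)B_{s_n}(\tau)}{s_n}=\lim_n\frac{A_{s_n}(\tau)B_T(\tau)}{s_n}=0 .
$$

By (3.6), $A_T$ vanishes on a half-line, hence identically. Since $B_T\not\equiv0$, (3.5) gives $A_t\equiv0$ for every $t$. Taking $z$ imaginary and varying $\omega$, we obtain $\alpha_t=0$.

**Step 5: the linear term vanishes.** By (3.4), $\kappa\beta_t+w*\beta_t$ is constant. As $t\to0$, (A.1) gives

$$
\beta_t/t\to\dot\beta:=\Delta P(u_0)+\operatorname{div}(u_0b(\cdot,0))
$$

against smooth functions whose derivatives grow polynomially. The distribution $\dot\beta$ has compact support, and it is nonzero by (3.6).

Let $\zeta=\partial_1\eta$ with $0\ne\eta\in C_c^\infty$. Since $\int\zeta=0$, we have $(\kappa\zeta+w*\zeta)*\beta_t=0$. Dividing by $t$ and passing to the limit gives

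$$
w*f=-\kappa f,\qquad f:=\dot\beta*\zeta\in C_c^\infty .
$$

Here $f\ne0$, because $\widehat f$ is a product of two nonzero entire functions.

The translates $f(\cdot-y)$, $|y|<1$, are linearly independent and supported in one ball $B$. They are eigenfunctions, with eigenvalue $-\kappa$, of the operator $k\mapsto(w*k)|_B$ on $L^2(B)$. This operator is compact because $w\in L^1_{\rm loc}$. Hence $\kappa=0$. Thus $g=h$, and both conclusions follow from $\alpha_t=0$ and (3.4). ∎

### 3.3 Proof of Theorem 2.5

(a) For $x\in\mathcal M$, the values of $u(x,\cdot)$ fill a nondegenerate interval. Since $Q'(r)=rg'(r)$, the function $g(u_t)$ is independent of $t\in(0,T]$ if and only if $Q'=0$ on $\mathcal R$. Necessity now follows from Lemma 2.4 and Proposition 3.3. Conversely, the three conditions imply (2.2).

(b) We have $u_T\ne u_0$, because $u_T>0$. By (a), Lemma A.1(c) and Lemma 3.1, $w$ is a polynomial, hence constant. Therefore $g(u_T)+v$ is constant, and it remains to show that $Q'=0$ on $[0,\|u\|_\infty]$.

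If $u$ is nowhere stationary, this follows from (a). If $Q$ is analytic, it follows because $\mathcal M\ne\emptyset$, so that $\mathcal R$ contains a nondegenerate interval.

Finally, let $v$ be analytic. By Proposition 3.3, $g(u_T)=g(0)$ outside $\operatorname{supp}u_0$. Hence $v$ is constant there, and so everywhere. Then $g(u_t)=g(u_T)=g(0)$ for all $t$, so $g$ is constant on the range of $u$. ∎

## 4 Linear diffusion

We prove Theorem 2.6. Suppose that $\tilde\nu\ne\nu$. In Sections 4.1–4.3 we divide $v$ and $w$ by $\nu-\tilde\nu$ and keep their names. Then (2.2) says that

$$
u_t=\Gamma(u_t),\qquad\Gamma(f):=\frac{e^{-v-w*f}}{\int e^{-v-w*f}}. \tag{4.1}
$$

Substituting $\nabla u=-u\nabla(v+w*u)$ into (2.1) removes the diffusion. Thus $f_t=u_t$ solves

$$
\partial_tf=\operatorname{div}(f\nabla\psi_f),\qquad\psi_f=\bar V+\bar\Phi*f,\quad\bar V=V-\nu v,\quad\bar\Phi=\Phi-\nu w. \tag{4.2}
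$$

In case 2 we may assume that $w$ is unbounded, since otherwise case 1 applies. If its leading coefficient were negative, $w$ would be bounded above, and (4.1) would bound $u_t$ below on $\mathbb R^d$. This is impossible. So, for some $p>0$,

$$
\text{both }w(x)\text{ and }x\cdot\nabla w(x)\text{ lie between }c|x|^p-C\text{ and }C\langle x\rangle^p. \tag{4.3}
$$

In this case the mean of $u_t$ is conserved, because $V=0$ and $\nabla\Phi$ is odd. We translate it to the origin.

### 4.1 The set of steady states

Let $E=L^2(\langle x\rangle^{2m+2d}dx)$, so that $\int\langle x\rangle^m|f|\le C\|f\|_E$. Let $\mathcal P$ be the set of probability densities in $E$. Define $\Sigma=\{f\in\mathcal P:\Gamma(f)=f\}$, with the additional constraint $\int xf=0$ in case 2.

**Lemma 4.1.** The map $\Gamma$ is real-analytic from a neighbourhood of $\mathcal P$ in $E$ into $\mathcal P\subset E$, and its derivative is compact. The set $\Sigma$ is compact in $E$. Its elements are bounded, have all moments finite, and are bounded below on compact sets uniformly over $\Sigma$.

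*Proof.* Let $f_0\in\mathcal P$, and let $f$ lie in a small ball around $f_0$ in the complexification of $E$.

In case 1, $|e^{-v-w*f}|\le Ce^{-v}$, and $e^{-v}$ is comparable to $u_T$ by (4.1). In case 2, (4.3) gives $w*f_0\ge c|x|^p-C$ and $|w*(f-f_0)|\le C\|f-f_0\|_E\langle x\rangle^p$. So $|e^{-w*f}|\le Ce^{-c|x|^p}$.

In both cases, $f\mapsto e^{-v-w*f}$ is holomorphic at each fixed $x$ and dominated by a fixed element of $E$. It is therefore holomorphic with values in $E$. Its integral is positive for real $f$, so $\Gamma$ is analytic. The derivative of the numerator is $k\mapsto-e^{-v-w*f}\,w*k$. It maps weakly convergent sequences to strongly convergent ones, by dominated convergence. Hence $D\Gamma$ is compact.

We next bound $f\in\Sigma$ uniformly. In case 1, $ce^{-v}\le f\le Ce^{-v}$. In case 2, integration by parts and the evenness of $w$ give

$$
d=-\int x\cdot\nabla f=\frac12\iint(x-y)\cdot\nabla w(x-y)f(x)f(y)\,dx\,dy .
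$$

By (4.3), there is a point $y_f$ with $\int|x-y_f|^pf\le C$. Hence

$$
c|x-y_f|^p-C\le w*f\le C\langle x-y_f\rangle^p,
$$

and so $ce^{-C|x-y_f|^p}\le f\le Ce^{-c|x-y_f|^p}$. Since $f$ has mean zero, $|y_f|\le C$. All these constants are independent of $f$.

Thus any sequence in $\Sigma$ has a subsequence $f_n$ converging weakly to some $f\in\mathcal P$. Then $w*f_n\to w*f$ pointwise. By dominated convergence, $f_n=\Gamma(f_n)\to\Gamma(f)$ in $E$. Hence $f\in\Sigma$ and the convergence is strong. ∎

### 4.2 Continuation to all times

For $\varphi\in C_c^\infty$, let $N_\varphi(f)=-\int f\,\nabla\varphi\cdot\nabla\psi_f$. This is a continuous polynomial of degree at most two on $E$; the singular part of $\nabla\bar\Phi$ is handled by Young's inequality.

An *orbit* is a continuous curve $t\mapsto f_t\in\Sigma$, defined on an open interval, such that

$$
\frac d{dt}\int f_t\varphi=N_\varphi(f_t)\qquad\text{for all }\varphi\in C_c^\infty. \tag{4.4}
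$$

The data $(u_t)_{0<t<T}$ is an orbit. It is continuous in $E$ because it is continuous in $L^1$ and $\Sigma$ is compact.

**Lemma 4.2.** Every orbit is real-analytic in $E$ and extends to an orbit on $\mathbb R$.

*Proof.* Fix $f^*\in\Sigma$. The operator $L=I-D\Gamma(f^*)$ has closed range and a kernel of finite dimension $k$. Choose $\varphi_1,\dots,\varphi_k\in C_c^\infty$ such that $\pi f=(\int f\varphi_j)_{j\le k}$ maps $\ker L$ isomorphically onto $\mathbb R^k$. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}L$. The analytic map

$$
\Theta(f)=\big(\pi f,\ \Pi(f-\Gamma(f))\big)\in\mathbb R^k\times\operatorname{ran}L
$$

has the invertible derivative $(\pi,L)$ at $f^*$. By the analytic inverse function theorem [2, Ch. 4], it has an analytic local inverse. Put $\Psi(y)=\Theta^{-1}(y,0)$. Every $f\in\Sigma$ near $f^*$ satisfies $f=\Psi(\pi f)$.

While an orbit is near $f^*$, its coordinates $y=\pi f_t$ solve the analytic ordinary differential equation

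$$
\dot y_j=N_{\varphi_j}(\Psi(y)),\qquad j=1,\dots,k. \tag{4.5}
$$

Hence orbits are analytic. In particular, each orbit has a unique maximal extension.

Suppose that the maximal interval has a finite endpoint. Choose times $t_n$ tending to it such that $f_{t_n}$ converges to some $f^*\in\Sigma$, and use the construction above at $f^*$. For large $n$, the solution of (4.5) with $y(t_n)=\pi f_{t_n}$ exists on $I_n=(t_n-\delta,t_n+\delta)$, where $\delta>0$ is independent of $n$.

The curve $\tilde f_t=\Psi(y(t))$ is analytic on $I_n$ and equals $f_t$ near $t_n$. Near $t_n$ it therefore satisfies $\Gamma(\tilde f_t)=\tilde f_t$, all the identities (4.4), and, in case 2, $\int x\tilde f_t=0$. Each of these is an identity between analytic functions of $t$, so it holds throughout $I_n$. Thus $\tilde f$ is an orbit, and it agrees with $f$ wherever both are defined. For large $n$ it extends $f$ beyond the endpoint, a contradiction. ∎

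### 4.3 Orbits are stationary

**Lemma 4.3.** Every orbit defined on $\mathbb R$ is constant.

*Proof.* The quadratic energy

$$
G(f)=\int\bar Vf+\frac12\int(\bar\Phi*f)f
$$

is continuous on $E$. Since $\bar\Phi$ is even, $DG(f)k=\int\psi_fk$.

For $f\in\Sigma$, the function $\psi_f$ is locally Lipschitz and $|\psi_f|+|\nabla\psi_f|\le C\langle x\rangle^m$. As $\partial_tf_t\in E$, cutoff and mollification allow us to test (4.2) with $\psi_{f_t}$. This gives

$$
\frac d{dt}G(f_t)=-\mathcal D(t),\qquad\mathcal D(t)=\int|\nabla\psi_{f_t}|^2f_t .
$$

The energy is bounded on $\Sigma$, so $\mathcal D$ is integrable on $\mathbb R$. Choose $t_n^\pm\to\pm\infty$ such that $\mathcal D(t_n^\pm)\to0$ and $f_{t_n^\pm}\to f^\pm$ in $\Sigma$. The local lower bound in Lemma 4.1 gives $\nabla\psi_{f^\pm}=0$. Thus $\psi_{f^+}$ and $\psi_{f^-}$ are constants.

Since $G$ is quadratic and $f^+$ and $f^-$ have equal mass,

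$$
\int_{\mathbb R}\mathcal D(t)\,dt=G(f^-)-G(f^+)=\frac12\int(\psi_{f^-}+\psi_{f^+})(f^--f^+)=0 .
$$

Hence $\mathcal D=0$, and (4.4) shows that the orbit is constant. ∎

Lemmas 4.2 and 4.3 show that $u$ is stationary. This proves Theorem 2.6.

### 4.4 The equivalence and its limits

*Proof of Corollary 2.7.* If $u$ is stationary, it also solves (2.1) with $2\theta\in\mathcal H_i$, so identifiability fails.

Otherwise, suppose that $u$ solves (2.1) with $\tilde\theta\in\mathcal H_i$. Theorem 2.6 gives $\tilde\nu=\nu$. By (2.2), $v+w*u_t$ is constant in $x$ for every $t>0$. Choose $0<s<t$ with $u_s\ne u_t$. Lemma 3.1, applied to $u_t-u_s$, shows that $w$ is a polynomial.

In $\mathcal H_1$, this polynomial is bounded, hence constant. In $\mathcal H_2$, it has the same leading part as the constant $w*u_t$, so it is again constant. In both cases $v$ is then constant. ∎

**Example 4.4 (A moving Gaussian).** Let $u_t$ be the density of $\mathcal N(e^{-t}x_0,I)$, with $x_0\ne0$. For every $\nu$, it solves (2.1) with

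$$
P(r)=\nu r,\qquad V=\tfrac12|x|^2,\qquad\Phi=\tfrac{\nu-1}2|x|^2,
$$

because $\nabla\xi_\theta=e^{-t}x_0$. So boundedness cannot be dropped from case 1 of Theorem 2.6.

Moreover, $\sqrt{u_t}=(2/\pi)^{d/4}e^{-|\cdot|^2/2}*u_t$ and $\Delta u^{3/2}=3\operatorname{div}(u\nabla\sqrt u)$. Hence $u$ solves (2.1) with both

$$
\big(r,\ \tfrac12|x|^2,\ 0\big)\qquad\text{and}\qquad\big(r+r^{3/2},\ \tfrac12|x|^2,\ -3(2/\pi)^{d/4}e^{-|x|^2/2}\big).
$$

Thus Theorem 2.5 fails for Gaussian initial densities, and nonstationarity alone does not identify a nonlinear diffusion law.

**Example 4.5 (The logarithmic kernel).** Let $d=2$ and $u_t=\pi^{-1}e^{-2t}(e^{-2t}+|x|^2)^{-2}$. These are the classical steady states of the critical Keller–Segel equation, and they are planar analogues of the Cauchy density in [9, Example 4.4]. We have

$$
\partial_tu=\operatorname{div}(xu),\qquad\log|\cdot|*u_t=\tfrac12\log(e^{-2t}+|x|^2).
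$$

Hence $\partial_tu=\nu\Delta u+\operatorname{div}(u\,\nabla\Phi*u)$ with $\Phi=\frac12|x|^2+4\nu\log|x|$, for every $\nu$. This solution has heavy tails and lies outside Assumption 2.2. It shows how the compactness of $\Sigma$ is lost at the endpoint $p=0$ of case 2.

## 5 Identifiability in computational practice

In regression, one minimizes the loss over the span of linearly independent models $\theta_1,\dots,\theta_n$. The normal matrix has entries

$$
\mathsf A_{ij}=\frac1T\int_0^T\!\!\int\nabla\xi_{\theta_i}\cdot\nabla\xi_{\theta_j}\,u\,dx\,dt,
$$

which we assume finite. Since $c^\top\mathsf Ac=\mathcal E(\theta+\sum_ic_i\theta_i)$, this matrix is positive definite for every such dictionary in a space where the model is identifiable. For linear diffusion, invertibility of the corresponding discrete-time matrix is assumed as an excitation condition in [13]. Theorem 2.5 and Corollary 2.7 establish its continuous-time version for the spaces considered here.

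These are uniqueness results. The recovery of the kernel remains ill-posed [9], and we give no lower bound on the eigenvalues of $\mathsf A$. We also do not treat a degenerate true diffusion, for which $P'(0)=0$. Finally, we do not know whether $\mathcal R$ can be smaller than $[0,\|u\|_\infty]$ in Theorem 2.5. If it cannot, the three alternative conditions in part (b) are unnecessary.

## Appendix A. Estimates for the solution

Let $0<\underline a\le P'\le\bar a$ on $[0,\|u\|_\infty]$, and put $a=P(u)/u\in[\underline a,\bar a]$. By a cutoff argument,

$$
\frac d{dt}\int\phi u=\int(\mathcal L\phi)u,\qquad\mathcal L=\partial_t+a\Delta-b\cdot\nabla, \tag{A.1}
$$

for every $\phi\in C^{2,1}$ that grows polynomially together with its derivatives. Once part (c) below is proved, exponential growth is also allowed under its hypotheses.

**Lemma A.1.**

(a) The solution is continuous and positive on $\mathbb R^d\times(0,T]$, and $\nabla u_t\in L^1$ for a.e. $t$.

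(b) The density $U=u_T$ satisfies (3.1).

(c) If $u_0$ has compact support and (2.3) holds, then $\int e^{\tau|x|}u_t\le e^{C\tau+Ct\tau^2}$ for all $\tau\ge0$ and $t\in[0,T]$.

*Proof.* We use the following classical result [1]. Consider a bounded weak solution of $\partial_tu=\operatorname{div}(A\nabla u+ub)$ in the unit backward cylinder, with $\underline a\le A\le\bar a$ and $|b|\le1$. It is Hölder continuous in the half cylinder, with exponent $\gamma_0$ and norm controlled by $d,\underline a,\bar a,\|u\|_\infty$. If it is nonnegative, it satisfies the parabolic Harnack inequality.

(a) Apply this result with $A=P'(u)$, after rescaling. It gives continuity. It also gives positivity, since a zero would force $u$ to vanish at all earlier times. Testing the equation with $\chi_R^2\langle x\rangle^{2d}u$ and using the moment bounds gives $\int_0^T\!\int\langle x\rangle^{2d}|\nabla u|^2<\infty$. The last claim follows from the Cauchy–Schwarz inequality.

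(b) Write $I(x)=\int_{B(x,1)}u_T$. Rescaling by $\rho=c\langle x\rangle^{-m}$ gives

$$
|u_T(y)-u_T(x)|\le C(|y-x|/\rho)^{\gamma_0}\qquad\text{for }|y-x|\le\rho/2.
$$

So $u_T\ge u_T(x)/2$ on a ball of radius $c\rho\,u_T(x)^{1/\gamma_0}$, and

$$
u_T(x)^{1+d/\gamma_0}\le C\langle x\rangle^{md}I(x)\le CI(x)^{1/2}.
$$

The last step uses the moment of order $2md$. This is the first bound in (3.1).

For the second bound, let $\eta=\ell^3$ with $\ell(y)=(1-|y|^2)_+$. Then

$$
|\nabla\eta|\le6\ell^2,\qquad\Delta\eta=24\ell(1-\ell)-6d\ell^2.
$$

Fix $x_0$ with $\int\eta(\cdot-x_0)u_0>0$, and set $\phi(z,t)=\eta\big(z-x_0-\frac tT(x-x_0)\big)$. On its support $|b|\le C\langle x\rangle^m$. Hence

$$
\mathcal L\phi\ge24\underline a\,\ell-C\langle x\rangle^m\ell^2\ge-C\langle x\rangle^{2m}\ell^3=-C\langle x\rangle^{2m}\phi .
$$

By (A.1) and Gronwall's inequality, $I(x)\ge\int\phi(\cdot,T)u_T\ge e^{-C\langle x\rangle^{2m}}$.

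(c) By (2.3), $-b\cdot\nabla\langle x\rangle\le C_0\langle x\rangle$. For $s\in[0,t]$, set $k(s)=\tau e^{C_0(t-s)}$ and $\phi(x,s)=e^{k(s)\langle x\rangle}$. Then

$$
\mathcal L\phi\le\Lambda\phi,\qquad\Lambda=\bar a\big(k(0)^2+d\,k(0)\big).
$$

The truncation $\phi_n=\phi/(1+\phi/n)$ is an increasing concave function of $\phi$ that vanishes at zero. Therefore $\mathcal L\phi_n\le\Lambda\phi_n$, and $\phi_n$ is allowed in (A.1). Gronwall's inequality and monotone convergence give

$$
\int e^{\tau\langle x\rangle}u_t\le e^{\Lambda t}\int e^{k(0)\langle x\rangle}u_0\le e^{C\tau+Ct\tau^2}. \qquad∎
$$
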